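\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\title{Optimal Complexity of Levenberg--Marquardt Methods\\
for H\"older Metrically Subregular Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahookhosh, Fleming and Vuong gave Levenberg--Marquardt methods that find an
$\varepsilon$-stationary point of the least-squares merit function of a H\"older
metrically subregular mapping with $\mathcal O(\varepsilon^{-2})$ evaluations.
We lower this exponent under the same assumptions. Let $\delta$ be the order of
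subregularity, let $c$ be the corank of the Jacobian at the zero, and put
$\kappa=c(1/2-\delta)$. For $\delta<1/2$, our deterministic methods find an
$\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-2\kappa/(\kappa+3)})$
evaluations, and a point with residual at most $\varepsilon$ with
$\mathcal O(\varepsilon^{-\kappa})$ evaluations. Both counts become
$\mathcal O(\log(1/\varepsilon))$ for $\delta=1/2$ and
$\mathcal O(\log\log(1/\varepsilon))$ for $\delta>1/2$. The zeros may be
non-isolated, and no monotonicity or \L ojasiewicz gradient inequality is needed.
When the error bound holds on the initial level set, the estimates are uniform
over the problem class, and the coefficients of the $\varepsilon$-dependent terms
do not depend on the number of variables. On this class we prove matching lower
bounds for all randomised algorithms, except that for stationary points with
$\delta<1/2$ we match only the exponent and require $c\ge6$.
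\end{abstract}

\section{Introduction}

Let $h:\R^m\to\R^n$ be continuously differentiable, and suppose that the set
$\Omega$ of solutions of
\begin{equation}\label{eq:sys}
h(x)=0
\end{equation}
is nonempty. We write $\nabla h(x)\in\R^{m\times n}$ for the transposed Jacobian
and $\|\cdot\|$ for the Euclidean and spectral norms. The merit function
$\psi(x):=\frac12\|h(x)\|^2$ has gradient $\nabla\psi(x)=\nabla h(x)h(x)$. We call
$x$ an \emph{$\varepsilon$-zero} if $\|h(x)\|\le\varepsilon$, and
\emph{$\varepsilon$-stationary} if $\|\nabla\psi(x)\|\le\varepsilon$. An
\emph{evaluation} is the computation of $h$ and $\nabla h$ at one point.

The mapping $h$ is \emph{H\"older metrically subregular} of order
$\delta\in{]0,1]}$ at $x^*\in\Omega$ if there are $\beta,\mathtt r>0$ such that
\begin{equation}\label{eq:eb}
\beta\dist(x,\Omega)\le\|h(x)\|^\delta
\end{equation}
for all $x$ in the closed ball $\mathbb B(x^*,\mathtt r)$. This condition admits
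singular Jacobians and non-isolated zeros. It holds, for instance, for the
steady-state equations of biochemical reaction networks \cite{AAFV}.

For a point $p$ and a parameter $\mu>0$, the Levenberg--Marquardt subproblem is
\begin{equation}\label{eq:sub}
\phi^*(p,\mu):=\min_{d\in\R^m}\ \|h(p)+\nabla h(p)^Td\|^2+\mu\|d\|^2 .
\end{equation}
Its minimiser $d(p,\mu)$ solves the linear system
\begin{equation}\label{eq:lin}
\bigl(\nabla h(p)\nabla h(p)^T+\mu I\bigr)d=-\nabla\psi(p).
\end{equation}
With a suitable $\mu$, the resulting iteration is locally quadratically convergent
if $\delta=1$ \cite{YF}, and locally superlinearly convergent if $\delta$ is close
enough to $1$ \cite{AAFV,SRA}.

Ahookhosh, Fleming and Vuong \cite{AFV} globalised this iteration by a line search
and by a trust-region technique. They assume \eqref{eq:eb} near a zero, a bounded
level set and a Lipschitz Jacobian. Their main complexity results
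\cite[Theorems 2.3 and 3.3]{AFV} state that an $\varepsilon$-stationary point is
reached with $\mathcal O(\varepsilon^{-2})$ evaluations. They obtain global
convergence to a solution of \eqref{eq:sys} under an additional nonsingularity or
monotonicity-type condition \cite[Section 4]{AFV}.

The exponent $2$ also appears, up to logarithmic factors, in the analyses
\cite{UY,BDK,MOT}, and in the recent study \cite{SRA} of inexact methods under
H\"older metric subregularity. Without an error bound it is optimal for
Gauss--Newton-type methods in unrestricted dimension \cite{YG}. For general smooth
minimisation it is optimal in high dimension \cite{CDHS}, and even in every fixed
dimension $m\ge6$ \cite{Fixed}. On a cube, smaller exponents are available:
$2m/(m+2)$ by Vavasis \cite{Vav}, $2(m-1)/(m+1)$ by Bubeck and Mikulincer
\cite{BM}, and $(m-1)/2$ by Hollender and Zampetakis \cite{HZ}. The optimal
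randomised exponents on a cube are determined in \cite{Fixed} for $m\ge3$. These
exponents are functions of $m$ alone, and they use neither the existence of a
zero nor an error bound.

\subsection{Motivation and contribution}

The order $\delta$ plays no role in the global bounds of \cite{AFV,SRA}. One
obstacle to using it is that \eqref{eq:eb} does not exclude spurious minimisers,
even near a zero. For example, $h(x)=x^2(2+\sin(4\log|x|))$, with $h(0)=0$, has a
Lipschitz derivative and satisfies \eqref{eq:eb} with $\delta=1/2$. Yet $\psi$ has
local minimisers with positive residual arbitrarily close to $0$. The error bound
tells us how far away a zero can be, but not in which direction it lies.

We therefore use \eqref{eq:eb} to limit a search, and show that near $\Omega$ only
the almost singular directions of the Jacobian have to be searched. Let $c\ge1$
bound the corank $m-\rank\nabla h(x^*)$. For $\delta<1/2$, put
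\begin{equation}\label{eq:exp}
\kappa:=c\Bigl(\frac12-\delta\Bigr),\qquad
\gamma:=\frac{2\kappa}{\kappa+3}=\frac{2c(1-2\delta)}{c(1-2\delta)+6}.
\end{equation}
For $\varepsilon\in{]0,1]}$, define $Z(\varepsilon)$ and $S(\varepsilon)$ by the
following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & $0<\delta<1/2$ & $\delta=1/2$ & $1/2<\delta\le1$\\
\hline
$Z(\varepsilon)$ (zeros) & $\varepsilon^{-\kappa}$ & $\log(2/\varepsilon)$
 & $\log\log(4/\varepsilon)$\\
$S(\varepsilon)$ (stationary points) & $\varepsilon^{-\gamma}$
 & $\log(2/\varepsilon)$ & $\log\log(4/\varepsilon)$\\
\hline
\end{tabular}
\end{center}

Under exactly the assumptions of \cite{AFV}, and with no knowledge of any constant,
we find an $\varepsilon$-stationary point with $\mathcal O(S(\varepsilon))$
evaluations and an $\varepsilon$-zero with $\mathcal O(Z(\varepsilon))$ evaluations
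(Theorem~\ref{thm:local}). The exponent $\gamma$ depends on the corank rather than
on $m$, and it tends to $0$ as $\delta\uparrow1/2$. Since
$\gamma<2c/(c+6)\le2m/(m+6)$, it is below $2$, and for $m\ge2$ it is also below the
exponents of \cite{Vav,BM,HZ}.

If \eqref{eq:eb} holds on the initial level set, the bounds are uniform over the
problem class. The dimension then enters only through an additive term that is
independent of $\varepsilon$, and a dimension-free bound
$\mathcal O(\varepsilon^{-2})$ is retained (Theorems~\ref{thm:zero}
and~\ref{thm:main}). On this class $Z$ is the optimal order, and so is $S$ for
$\delta\ge1/2$. The exponent $\gamma$ is optimal among randomised algorithms for
$c\ge6$, and among deterministic ones for $c\ge4$ (Theorems~\ref{thm:lower}
and~\ref{thm:lowerlog}).

Several ingredients come from earlier work. Balancing a grid search against local
descent is Vavasis's idea \cite{Vav}. Search costs governed by the gap between an
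upper and a lower growth order appear in the work of Munos \cite{Mun}. Our
restriction to the singular directions is a numerical form of the
Lyapunov--Schmidt reduction, and comparing \eqref{eq:sub} with a nearby zero is
the standard argument of \cite{YF}. The damping $\mu=M\|h(x)\|$ and
Lemma~\ref{lem:descent} belong to Nesterov's method of three squares; see
\cite{YG} and also \cite{MOT}. Unknown parameters are removed by interleaving runs,
as in \cite{Lev}. The lower bounds use the hidden-bump technique of \cite{NY}, and
the optimality of $\gamma$ is proved by a reduction to a theorem of \cite{Fixed}.

Section~\ref{sec:zero} presents the method for zeros, and Section~\ref{sec:stat}
couples it with a descent method. Section~\ref{sec:local} treats the local error
bound with unknown constants. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:concl} lists what remains open.

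\section{Levenberg--Marquardt search method}\label{sec:zero}

The method has two parameters, a number $M>0$ and an integer $q\ge1$. At an iterate
$x_k\notin\Omega$ we set
\begin{equation}\label{eq:par}
t_k:=\|h(x_k)\|,\qquad \varrho_k:=\sqrt{\frac{t_k}{6M}},\qquad
\mu_k:=M^2\varrho_k^2,\qquad \omega_k:=t_k^{1/(2q)}.
\end{equation}
A point $p$ is \emph{acceptable} at iteration $k$ if
$\phi^*(p,\mu_k)\le2M^2\varrho_k^4$. This test costs one evaluation.

Let $s_1(x)\ge\dots\ge s_m(x)\ge0$ be the square roots of the eigenvalues of
$\nabla h(x)\nabla h(x)^T$, and let $v_1,\dots,v_m$ be corresponding orthonormal
eigenvectors at $x=x_k$. Define
\[
V_k:=\operatorname{span}\{v_i: s_i(x_k)\le\omega_k\},\qquad
B_k:=\sum_{i:\,s_i(x_k)>\omega_k}s_i(x_k)^{-2}\,v_iv_i^T\,\nabla h(x_k).
\]
Thus $B_k$ is a truncated pseudoinverse of the Jacobian. If $P_k$ is the orthogonal
projector onto $V_k$, then
\begin{equation}\label{eq:B}
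B_k\nabla h(x_k)^T=I-P_k,\qquad P_kB_k=0,\qquad \|B_k\|\le\omega_k^{-1}.
\end{equation}

For a subspace $V$ of dimension $\ell\ge1$, let $G(V,\varrho)$ be the list of the
points of a cubic lattice in $V$ that contains $0$ and has mesh
$\varrho/(2\sqrt\ell)$, in order of nondecreasing norm. For $V=\{0\}$, every entry
of the list is $0$. If $w\in V$ and $\|w\|\le\Delta$, some entry lies within
$\varrho/4$ of $w$. This entry and all earlier ones have norm at most
$\Delta+\varrho/4$. Counting coordinate by coordinate shows that the first such
entry has position at most
\begin{equation}\label{eq:K}
K_\ell(\Delta/\varrho):=\bigl(1+\sqrt\ell\,(1+4\Delta/\varrho)\bigr)^\ell .
\end{equation}

Algorithm~\ref{alg:zero} scans two such lists alternately. The first guarantees
progress from any point, and the second gives the fast rate near $\Omega$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$x_0\in\R^m$, $M>0$, an integer $q\ge1$;}
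$k:=0$\;
\While{$h(x_k)\ne0$}{
 \For{$i=1,2,\dots$}{
  $p:=x_k+(\text{entry $i$ of }G(\R^m,\varrho_k))$\;
  \lIf{$p$ is acceptable}{leave the inner loop}
  $p:=x_k+(\text{entry $i$ of }G(V_k,\varrho_k))$\;
  apply the update $p:=p-B_kh(p)$ exactly $q$ times\;
  \lIf{$p$ is acceptable}{leave the inner loop}
 }
 $x_{k+1}:=p+d(p,\mu_k)$;\quad $k:=k+1$\;
}
\caption{\textbf{LMS} (Levenberg--Marquardt Search algorithm)}\label{alg:zero}
\end{algorithm}
\medskip

The assumptions of \cite{AFV} are the following.
\begin{description}
\item[(A1)] For some $x^*\in\Omega$, $\delta\in{]0,1]}$ and $\beta,\mathtt r>0$,
inequality \eqref{eq:eb} holds on $\mathbb B(x^*,\mathtt r)$.
\item[(A2)] The set $\mathcal L(x_0):=\{x:\psi(x)\le\psi(x_0)\}$ is bounded.
\item[(A3)] $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|$ for all $x,y\in\R^m$.
\end{description}
Under (A2), the number $L_0:=\max\{\|\nabla h(x)\|:x\in\mathcal L(x_0)\}$ is finite.
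Until Section~\ref{sec:local}, we use a uniform version of (A1).
\begin{description}
\item[(A1$'$)] For some $\delta\in{]0,1]}$, $\beta,\sigma>0$ and
$c\in\{1,\dots,m\}$, inequality \eqref{eq:eb} holds on $\mathcal L(x_0)$, and
$s_{m-c}(z)\ge\sigma$ for all $z\in\Omega$.
\end{description}
For $c=m$ the condition on the singular values is void. Suppose that (A2) holds and
that $h$ is subregular of order $\delta$ at each of its zeros. Then (A1$'$) holds
for every $c\in\{1,\dots,m\}$ that bounds the corank on $\Omega$. Indeed, $\Omega$
is compact, so it is covered by finitely many open balls on which \eqref{eq:eb}
holds. On the rest of $\mathcal L(x_0)$, the residual is bounded away from zero and
the distance to $\Omega$ is bounded. Finally, for $c<m$, the function $s_{m-c}$ is
continuous and positive on $\Omega$.

In this section and the next, \emph{we assume (A3) and $M\ge L$}. In particular,
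\begin{equation}\label{eq:taylor}
\|h(p+d)-h(p)-\nabla h(p)^Td\|\le\tfrac M2\|d\|^2,\qquad\forall p,d\in\R^m.
\end{equation}
We begin with the properties of the acceptance test.

\begin{lem}\label{lem:probe}
Let $p\in\R^m$ and $d:=d(p,\mu_k)$. Then,
\begin{description}
\item[(i)] if $p$ is acceptable, then $\|d\|\le\sqrt2\varrho_k$ and
$\|h(p+d)\|\le t_k/2$;
\item[(ii)] if $e:=\dist(p,\Omega)\le\varrho_k$, then $p$ is acceptable and
$\|h(p+d)\|\le\sqrt{Mt_k}\,e$.
\end{description}
\end{lem}

\begin{proof}
Write $\phi^*=\phi^*(p,\mu_k)$. By \eqref{eq:sub} and \eqref{eq:taylor},
\[
\|d\|^2\le\frac{\phi^*}{\mu_k},\qquad
\|h(p+d)\|\le\sqrt{\phi^*}+\frac{M\phi^*}{2\mu_k}.
\]
If $\phi^*\le2M^2\varrho_k^4$, these bounds are at most $2\varrho_k^2$ and
$(\sqrt2+1)M\varrho_k^2\le t_k/2$, respectively. This proves Assertion (i).

For Assertion (ii), let $z$ be a zero nearest to $p$, and insert $z-p$ in
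\eqref{eq:sub}. By \eqref{eq:taylor},
\[
\phi^*\le\tfrac14M^2e^4+M^2\varrho_k^2e^2\le\tfrac54M^2\varrho_k^2e^2 .
\]
Hence $p$ is acceptable, and
$\|h(p+d)\|\le(\frac{\sqrt5}2+\frac58)M\varrho_ke\le2M\varrho_ke\le\sqrt{Mt_k}\,e$.
\end{proof}

Next we fix the residual level below which the second list succeeds. Given
$\delta,\beta,\sigma$ and $q\ge\max\{2,1/\delta\}$, let
\[
\theta(t):=M\,t^{-1/(2q)}\Bigl(\frac{6t^\delta}\beta+\sqrt{\frac t{6M}}\Bigr).
\]
Choose $\bar t\in{]0,1]}$, depending only on $\delta,\beta,\sigma,q$ and $M$, such
that for all $t\in{]0,\bar t\,]}$,
\begin{equation}\label{eq:tbar}
\theta(t)\le\frac12,\qquad
\theta(t)^q\,\frac{t^\delta}\beta\le\frac12\sqrt{\frac t{6M}},\qquad
t^{1/(2q)}+\frac{Mt^\delta}\beta<\sigma .
\end{equation}
This is possible because $\min\{\delta,1/2\}\ge1/q$. Indeed, as $t\downarrow0$ we
have $\theta(t)=\mathcal O(t^{1/(2q)})$, and therefore
$\theta(t)^qt^\delta=\mathcal O(t^{1/2+\delta})$.

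\begin{prop}\label{prop:iter}
Let $x_k\notin\Omega$ be an iterate of LMS, let $z$ be a zero nearest to $x_k$, and
put $\Delta_k:=\|x_k-z\|$. Then,
\begin{description}
\item[(i)] iteration $k$ uses at most $1+(q+2)K_m(\Delta_k/\varrho_k)$ evaluations,
including the one at $x_{k+1}$, and $\|h(x_{k+1})\|\le t_k/2$;
\item[(ii)] if $q\ge\max\{2,1/\delta\}$, $t_k\le\bar t$ and
\begin{equation}\label{eq:atiter}
\beta\Delta_k\le t_k^\delta,\qquad s_{m-c}(z)\ge\sigma,
\end{equation}
then iteration $k$ uses at most $1+(q+2)K_c(\Delta_k/\varrho_k)$ evaluations, and
$\|x_{k+1}-x_k\|\le6\Delta_k+2\varrho_k$.
\end{description}
\end{prop}

\begin{proof}
One pass of the inner loop costs at most $q+2$ evaluations. By \eqref{eq:K} with
$w=z-x_k$, the first list produces a point within $\varrho_k/4$ of $z$ in at most
$K_m(\Delta_k/\varrho_k)$ passes. Assertion (i) now follows from
Lemma~\ref{lem:probe}.

We turn to Assertion (ii). If $c<m$, then (A3), Weyl's inequality for singular
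values and \eqref{eq:tbar} give $s_{m-c}(x_k)\ge\sigma-M\Delta_k>\omega_k$. Hence
$\dim V_k\le c$, which is also true if $c=m$.

Take any $v\in V_k$ with $\|v\|\le\Delta_k+\varrho_k/4$. Put $p_0:=x_k+v$ and
$p_{j+1}:=p_j-B_kh(p_j)$, and let
\[
e_j:=\|p_j-z\|,\qquad a:=\|v-P_k(z-x_k)\|\le2\Delta_k+\varrho_k/4,\qquad
\theta:=\theta(t_k).
\]
We claim that
\begin{equation}\label{eq:ej}
e_j\le2a+\theta^j\Delta_k,\qquad\forall j\ge0 .
\end{equation}
For $j=0$, splitting $p_0-z$ along $V_k$ and $V_k^\perp$ gives $e_0\le a+\Delta_k$.
Suppose that \eqref{eq:ej} holds for $j$, so that $e_j\le5\Delta_k+\varrho_k/2$.
The segment from $z$ to $p_j$ then lies within $6\Delta_k+\varrho_k$ of $x_k$.
Since $h(z)=0$, assumption (A3) yields
\[
\|h(p_j)-\nabla h(x_k)^T(p_j-z)\|\le M(6\Delta_k+\varrho_k)e_j .
\]
By \eqref{eq:B}, we have $P_kp_j=P_kp_0$ and
\[
p_{j+1}-z=P_k(p_0-z)-B_k\bigl(h(p_j)-\nabla h(x_k)^T(p_j-z)\bigr).
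\]
Therefore $e_{j+1}\le a+\theta e_j\le2a+\theta^{j+1}\Delta_k$, because
$\theta\le1/2$. This proves \eqref{eq:ej}.

By \eqref{eq:K} with $w=P_k(z-x_k)$, one of the first $K_c(\Delta_k/\varrho_k)$
entries of the second list has $a\le\varrho_k/4$. For this entry, \eqref{eq:ej} and
\eqref{eq:tbar} give $e_q\le\varrho_k$, so $p_q$ is acceptable. This proves the
bound on the number of evaluations.

Neither list is read beyond the successful entry identified above. Thus every entry
used has norm at most $\Delta_k+\varrho_k/4$. By \eqref{eq:ej}, the accepted point
satisfies $\|p-x_k\|\le6\Delta_k+\varrho_k/2$, whichever list it comes from. Adding
$\|d(p,\mu_k)\|\le\sqrt2\varrho_k$ completes the proof.
\end{proof}

Let $N_z(\tau)$ be the number of evaluations that LMS makes after the one at $x_0$,
up to and including the evaluation at its first iterate with residual at most
$\tau$. The main result of this section gives global convergence to a solution of
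\eqref{eq:sys}, together with its cost.

\begin{thm}\label{thm:zero}
Let (A1$'$) and (A3) hold, and let $\{x_k\}$ be generated by LMS with $M\ge L$ and
$q\ge\max\{2,1/\delta\}$. Then,
\begin{description}
\item[(i)] the sequence $\{x_k\}$ ends at a zero of $h$ or converges to one;
\item[(ii)] for all $\tau\in{]0,1]}$,
\[
N_z(\tau)\le N_0+C\,Z(\tau).
\]
Here $C$ depends only on $c,\delta,\beta,q$ and $M$. The number $N_0$ depends only
on $m,\delta,\beta,\sigma,q,M$ and an upper bound on $\|h(x_0)\|$, and one may take
$N_0=0$ if $\|h(x_0)\|\le\bar t$.
\end{description}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:iter}\,(i), $t_{k+1}\le t_k/2$. Hence all iterates lie in
$\mathcal L(x_0)$ and satisfy \eqref{eq:atiter}. For large $k$,
Proposition~\ref{prop:iter}\,(ii) bounds $\|x_{k+1}-x_k\|$ by
$6t_k^\delta/\beta+2\varrho_k$, which is summable. Together with $t_k\to0$, this
proves Assertion (i).

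If $t_0>\bar t$, at most $\lceil\log_2(t_0/\bar t)\rceil$ iterations have
$t_k>\bar t$. In each of them,
$\Delta_k/\varrho_k\le t_0^\delta\beta^{-1}\sqrt{6M/\bar t}$.
Proposition~\ref{prop:iter}\,(i) bounds their total cost by a number $N_0$ of the
stated kind.

Consider now the iterations with $\tau<t_k\le\bar t$. Since
$\Delta_k/\varrho_k\le\sqrt{6M}\beta^{-1}t_k^{\delta-1/2}$ and $t_k\le1$,
Proposition~\ref{prop:iter}\,(ii) shows that each costs at most $C_1t_k^{-\kappa}$
if $\delta<1/2$, and at most $C_1$ otherwise. Here $C_1$ depends only on
$c,\beta,q$ and $M$.

If $\delta<1/2$, summing the geometric series backwards from the last such
iteration gives the bound $C_1\tau^{-\kappa}/(1-2^{-\kappa})$. If $\delta=1/2$,
there are at most $\log_2(2/\tau)$ such iterations.

If $\delta>1/2$, there is $\hat t\in{]0,1/2]}$, depending only on $\delta,\beta$ and
$M$, such that $t_k\le\hat t$ implies $\Delta_k\le\varrho_k$ and
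$\sqrt M\beta^{-1}t_k^{\delta/2-1/4}\le1$. The first point tested, $p=x_k$, is then
accepted, and Lemma~\ref{lem:probe}\,(ii) gives
\[
t_{k+1}\le\sqrt M\beta^{-1}t_k^{1/2+\delta}\le t_k^{3/4+\delta/2}.
\]
At most $\log_2(2/\hat t)$ iterations have $\hat t<t_k\le1$. Since
$3/4+\delta/2>1$, only $\mathcal O(\log\log(4/\tau))$ further iterations have
$t_k>\tau$.
\end{proof}

\section{Levenberg--Marquardt descent method with search}\label{sec:stat}

A stationary point can be found faster than a zero. We show that descent from a
point with residual $\tau$ costs about $M\tau^3\varepsilon^{-2}$ evaluations, and we
balance this against $N_z(\tau)$. The first lemma is known (see
\cite[Lemmas 2 and 3]{YG}), and we include its short proof.

\begin{lem}\label{lem:descent}
Let $t:=\|h(y)\|>0$, $\mu\ge Mt$ and $d:=d(y,\mu)$. Then
\[
\|h(y+d)\|\le t-\frac{\mu\|d\|^2}{2t}.
\]
\end{lem}

\begin{proof}
Put $u:=h(y)+\nabla h(y)^Td$. Equation \eqref{eq:lin} gives
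\[
\|u\|^2+\mu\|d\|^2=t^2-d^T\bigl(\nabla h(y)\nabla h(y)^T+\mu I\bigr)d
\le t^2-\mu\|d\|^2 .
\]
By \eqref{eq:taylor}, the inequality $\|u\|\le t/2+\|u\|^2/(2t)$ and $M\le\mu/t$,
\[
\|h(y+d)\|\le\frac t2+\frac{\|u\|^2+\mu\|d\|^2}{2t}\le t-\frac{\mu\|d\|^2}{2t}.
\qedhere
\]
\end{proof}

This lemma controls $\mu\|d\|$, whereas $\|\nabla\psi(y)\|$ may be larger by a
factor of $1+L_0^2/\mu$. The factor is unbounded as the residual tends to zero, so
using it would spoil the exponent $\gamma$. The next proposition removes it by a
few steps with rapidly growing damping. Define
\[
N_p(\varepsilon):=\Bigl\lceil\log_2\Bigl(1+\log_4\max\bigl\{1,L_0^3/(M\varepsilon)\bigr\}\Bigr)\Bigr\rceil ,
\]
which is $\mathcal O(\log\log(4/\varepsilon))$ on ${]0,1]}$.

\begin{prop}\label{prop:polish}
Let (A2) and (A3) hold. Let $y_0\in\mathcal L(x_0)\setminus\Omega$ and
$\mu:=M\|h(y_0)\|$, and suppose that $\mu\|d(y_0,\mu)\|\le\varepsilon/10$. Put
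\[
\lambda_0:=1,\qquad\lambda_{j+1}:=4\lambda_j^2,\qquad
y_{j+1}:=y_j+d(y_j,\lambda_j\mu).
\]
Then all $y_j$ lie in $\mathcal L(x_0)$, and $\|\nabla\psi(y_j)\|\le\varepsilon$ for
some $j\le N_p(\varepsilon)$.
\end{prop}

\begin{proof}
The step vanishes at a zero of $h$. Hence Lemma~\ref{lem:descent} and induction give
$\|h(y_j)\|\le\|h(y_0)\|=\mu/M$ for all $j$. Write
\[
A_j:=\nabla h(y_j),\quad \nu_j:=\lambda_j\mu,\quad H_j:=A_jA_j^T+\nu_jI,\quad
d_j:=d(y_j,\nu_j),\quad a_j:=\nu_j\|d_j\| .
\]
The singular value decomposition of $A_j$ gives
\begin{equation}\label{eq:svd}
\|H_j^{-1}\|\le\frac1{\nu_j},\qquad\|H_j^{-1}A_j\|\le\frac1{2\sqrt{\nu_j}} .
\end{equation}
Let $u_j:=h(y_j)+A_j^Td_j$ and $e_j:=h(y_{j+1})-u_j$. By \eqref{eq:sub} and
\eqref{eq:lin}, we have $\|u_j\|\le\mu/M$ and $A_ju_j=-\nu_jd_j$. Therefore
\begin{equation}\label{eq:grad}
\nabla\psi(y_{j+1})=-\nu_jd_j+(A_{j+1}-A_j)u_j+A_{j+1}e_j .
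\end{equation}
By (A3), the middle term has norm at most $\mu\|d_j\|=a_j/\lambda_j$. Moreover,
\eqref{eq:svd} gives $\|d_j\|\le\mu/(2M\sqrt{\nu_j})$, so that
\[
\|e_j\|\le\frac M2\|d_j\|^2\le\frac{a_j}{4\lambda_j\sqrt{\nu_j}} .
\]
Multiply \eqref{eq:grad} by $\nu_{j+1}H_{j+1}^{-1}$, and use \eqref{eq:svd} and
$\nu_{j+1}=4\lambda_j\nu_j$. This yields
\[
a_{j+1}\le a_j+\frac{a_j}{\lambda_j}+\frac{\sqrt{\nu_{j+1}}}2\|e_j\|
\le\Bigl(1+\frac1{\lambda_j}+\frac1{4\sqrt{\lambda_j}}\Bigr)a_j .
\]
Since $\lambda_j=4^{2^j-1}\ge4^j$, the product of all these factors is at most
$\frac94\exp(\frac13+\frac14)<5$. Thus $a_j\le\varepsilon/2$ for every $j$.

If $\|\nabla\psi(y_0)\|\le\varepsilon$, there is nothing more to prove. Otherwise
$\|h(y_0)\|>\varepsilon/L_0$, and hence $\mu>M\varepsilon/L_0$. For
$j=N_p(\varepsilon)$ we then have $\nu_j\ge L_0^2$, and \eqref{eq:lin} gives
\[
\|\nabla\psi(y_j)\|\le(L_0^2+\nu_j)\|d_j\|\le2a_j\le\varepsilon.\qedhere
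\]
\end{proof}

Algorithm~\ref{alg:stat} advances the descent and the search at the same speed. The
descent adopts a search iterate whenever that iterate is better, while the search
runs unaffected. In this way the residual level that balances the two costs does
not have to be known.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$x_0\in\R^m$, $M>0$, an integer $q\ge1$, $\varepsilon>0$;}
$y:=x_0$; initialise LMS with $(x_0,M,q)$\;
\While{$\|\nabla\psi(y)\|>\varepsilon$}{
 $\mu:=M\|h(y)\|$\;
 \eIf{$\mu\|d(y,\mu)\|>\varepsilon/10$}{
  $y:=y+d(y,\mu)$\;
  let LMS make one more evaluation, and let $x$ be its latest evaluated iterate\;
  \lIf{$\|h(x)\|<\|h(y)\|$}{$y:=x$}
 }{
  $\lambda:=1$\;
  \lWhile{$\|\nabla\psi(y)\|>\varepsilon$}{$y:=y+d(y,\lambda\mu)$, $\lambda:=4\lambda^2$}
 }
}
\caption{\textbf{LMDS} (Levenberg--Marquardt Descent with Search)}\label{alg:stat}
\end{algorithm}
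\medskip

We can now state the main complexity result. Let $N_f(\varepsilon)$ be the total
number of evaluations made by LMDS.

\begin{thm}\label{thm:main}
Let (A2) and (A3) hold, and let $M\ge L$ and $\varepsilon\in{]0,1]}$. Then LMDS stops
at an $\varepsilon$-stationary point in $\mathcal L(x_0)$. Moreover,
\begin{description}
\item[(i)] $N_f(\varepsilon)\le1+400M\|h(x_0)\|^3\varepsilon^{-2}+N_p(\varepsilon)$;
\item[(ii)] if (A1$'$) holds and $q\ge\max\{2,1/\delta\}$, then
\[
N_f(\varepsilon)\le2N_0+C'S(\varepsilon)+N_p(\varepsilon),
\]
where $N_0$ is as in Theorem~\ref{thm:zero} and $C'$ depends only on
$c,\delta,\beta,q$ and $M$;
\item[(iii)] without any error bound,
$N_f(\varepsilon)=\mathcal O(\varepsilon^{-2m/(m+6)})$, with a constant that may
depend on $m$ and on the diameter of $\mathcal L(x_0)$.
\end{description}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:descent}, $\|h(y)\|$ never increases. Call a pass of the outer loop
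\emph{regular} if it takes the first branch. A regular pass costs two evaluations.
By Proposition~\ref{prop:polish}, a pass through the second branch costs at most
$N_p(\varepsilon)$ evaluations and ends the run.

Fix $\tau>0$. After $N_z(\tau)$ regular passes we have $\|h(y)\|\le\tau$. By
Lemma~\ref{lem:descent}, every later regular pass reduces $\|h(y)\|$ by at least
\[
\frac{(\mu\|d(y,\mu)\|)^2}{2M\|h(y)\|^2}\ge\frac{\varepsilon^2}{200M\tau^2}.
\]
There are therefore at most $200M\tau^3\varepsilon^{-2}$ such passes, and
\begin{equation}\label{eq:balance}
N_f(\varepsilon)\le1+2N_z(\tau)+400M\tau^3\varepsilon^{-2}+N_p(\varepsilon),
\qquad\forall\tau>0 .
\end{equation}

Assertion (i) is trivial if $h(x_0)=0$. Otherwise take $\tau=\|h(x_0)\|$, for which
$N_z(\tau)=0$.

For Assertion (ii), we insert Theorem~\ref{thm:zero}\,(ii) in \eqref{eq:balance}. If
$\delta<1/2$, the choice $\tau=\varepsilon^{2/(\kappa+3)}$ gives
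$\tau^{-\kappa}=\tau^3\varepsilon^{-2}=\varepsilon^{-\gamma}$. If $\delta\ge1/2$, the
choice $\tau=\varepsilon^{2/3}$ gives $\tau^3\varepsilon^{-2}=1$ and
$Z(\tau)\le S(\varepsilon)$.

For Assertion (iii), note that $\Delta_k$ is at most the diameter of
$\mathcal L(x_0)$. By Proposition~\ref{prop:iter}\,(i), iteration $k$ of LMS costs
$\mathcal O(t_k^{-m/2})$ evaluations, so $N_z(\tau)=\mathcal O(\tau^{-m/2})$. Now take
$\tau=\varepsilon^{4/(m+6)}$.
\end{proof}

\section{Complexity under the local error bound}\label{sec:local}

Assumption (A1) concerns a single zero, which the search started at $x_0$ need not
approach. In addition, $L$ and $\delta$ may be unknown. Interleaving removes both
difficulties at the price of a factor independent of $\varepsilon$.

Fix an enumeration of the triples $(a,M,q)$, where $a\in\mathbb Q^m$ and $M,q$ are
positive integers. For each triple, run one copy of LMS with these inputs. Perform
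the $j$-th evaluation of the $i$-th copy in order of nondecreasing $i^2j$, skipping
copies that have ended. Stop as soon as $x_0$ or an evaluated point is an
$\varepsilon$-zero. We call this \emph{interleaved LMS}. \emph{Interleaved LMDS} is
defined in the same way, and stops at an $\varepsilon$-stationary point in
$\mathcal L(x_0)$. Both methods are deterministic, and their only inputs are $x_0$
and $\varepsilon$.

\begin{thm}\label{thm:local}
Let (A1)--(A3) hold, and put $c:=\max\{1,m-\rank\nabla h(x^*)\}$. Then, with constants
independent of $\varepsilon\in{]0,1]}$,
\begin{description}
\item[(i)] interleaved LMDS finds an $\varepsilon$-stationary point in
$\mathcal L(x_0)$ with $\mathcal O(S(\varepsilon))$ evaluations;
\item[(ii)] interleaved LMS finds an $\varepsilon$-zero with
$\mathcal O(Z(\varepsilon))$ evaluations.
\end{description}
\end{thm}

\begin{proof}
We may assume that $h(x_0)\ne0$. At most $2T$ pairs $(i,j)$ satisfy $i^2j\le T$, so
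copy $i$ is slowed down by a factor of at most $2i^2$. It suffices to exhibit one
triple, independent of $\varepsilon$, whose copy satisfies the bounds.

If $c<m$, put $\sigma:=s_{m-c}(x^*)/2>0$, and decrease $\mathtt r$ so that
$s_{m-c}\ge\sigma$ on $\mathbb B(x^*,2\mathtt r)$. If $c=m$, put $\sigma:=1$. A zero
nearest to a point of $\mathbb B(x^*,\mathtt r)$ lies in $\mathbb B(x^*,2\mathtt r)$.
Hence \eqref{eq:atiter} holds at every search iterate in $\mathbb B(x^*,\mathtt r)$.

Take integers $M\ge\max\{1,L\}$ and $q\ge\max\{2,1/\delta\}$, and let $\bar t$ satisfy
\eqref{eq:tbar}. Choose a rational point $a$ so close to $x^*$ that
$t:=\|h(a)\|\le\min\{\bar t,\|h(x_0)\|\}$ and
\[
\|a-x^*\|+\sum_{k=0}^\infty\biggl(\frac{6(2^{-k}t)^\delta}\beta
+2\sqrt{\frac{2^{-k}t}{6M}}\biggr)\le\mathtt r .
\]
By Proposition~\ref{prop:iter} and induction, all search iterates of the copy
$(a,M,q)$ stay in $\mathbb B(x^*,\mathtt r)$, and thus satisfy \eqref{eq:atiter}. The
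proofs of Theorems~\ref{thm:zero} and~\ref{thm:main} use (A1$'$) only through
\eqref{eq:atiter}. Since $\mathcal L(a)\subseteq\mathcal L(x_0)$, their conclusions
hold for this copy. Finally, $N_p(\varepsilon)=\mathcal O(S(\varepsilon))$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

Fix integers $1\le c\le m$ and numbers $\delta\in{]0,1]}$ and $L,\beta,\sigma>0$. Let
$\mathcal P$ be the class of mappings $h:\R^m\to\R^m$ that satisfy (A1$'$), (A2) and
(A3) with these constants and $x_0=0$, and for which $\|h(0)\|\le1$ and
$L_0\le1+\sigma$. The bounds of Theorems~\ref{thm:zero}\,(ii)
and~\ref{thm:main}\,(ii) are uniform on $\mathcal P$.

We allow arbitrary randomised algorithms that access $h$ through evaluations and know
the constants of the class. An algorithm \emph{solves} a task on $\mathcal P$ with
$N$ evaluations if, for every $h\in\mathcal P$, it makes at most $N$ evaluations and
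returns a correct answer with probability at least $2/3$. The \emph{zero task} asks
for an $\varepsilon$-zero. The \emph{stationarity task} asks for an
$\varepsilon$-stationary point in $\mathcal L(x_0)$. Both LMDS and the methods of
\cite{AFV} return points of this level set.

We need the following result, which is used only for
Theorem~\ref{thm:lower}\,(ii).

\begin{thm}[\cite{Fixed}]\label{thm:cited}
Fix $c$, and consider the functions $f:\R^c\to\R$ with $1$-Lipschitz gradient and
$f(0)-\inf f\le1$, accessed by exact value-and-gradient queries. The goal is a point
$u$ with $\|\nabla f(u)\|\le\zeta$. If $c\ge6$, every randomised algorithm that finds
such a point needs $\Omega(\zeta^{-2})$ queries, up to polylogarithmic factors, in
worst-case expectation. If $c\ge4$, no deterministic algorithm finds such a point
with $\mathcal O(\zeta^{-a})$ queries for any $a<2$.
\end{thm}

We hide zeros in an arbitrary function of this kind. They are dense enough to give
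the error bound, and sparse enough that an algorithm is unlikely to notice them.

\begin{thm}\label{thm:lower}
Let $\delta<1/2$, and let $\kappa$ and $\gamma$ be given by \eqref{eq:exp}. Then,
\begin{description}
\item[(i)] solving the zero task on $\mathcal P$ requires
$\Omega(\varepsilon^{-\kappa})$ evaluations as $\varepsilon\downarrow0$;
\item[(ii)] if $c\ge6$ and $\gamma'<\gamma$, no algorithm solves the stationarity task
on $\mathcal P$ with $\mathcal O(\varepsilon^{-\gamma'})$ evaluations. For
deterministic algorithms, the same holds if $c\ge4$.
\end{description}
\end{thm}

\begin{proof}
\emph{Step 1: truncation.} Let $f:\R^c\to\R$ have a $1$-Lipschitz gradient and satisfy
$f(0)-\inf f\le1$. For $\zeta\in{]0,1]}$, put
\[
\tilde f(u):=2+f(u)-f(0)+\tfrac\zeta2\bigl(\sqrt{1+\|u\|^2}-1\bigr).
\]
Then $\tilde f\ge1$, the function $\tilde f$ is coercive, its gradient is
$\frac32$-Lipschitz, and $\|\nabla\tilde f-\nabla f\|\le\zeta/2$. Let
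$g:=\chi\circ\tilde f$, where
\[
\chi(s):=\begin{cases}s,&s\le2,\\ s-(s-2)^2/4,&2\le s\le4,\\ 3,&s\ge4.\end{cases}
\]
Where $\tilde f\le4$, we have $\|\nabla\tilde f\|^2\le3(\tilde f-\inf\tilde f)\le9$.
Hence $1\le g\le3$, $\|\nabla g\|\le3$, and $\nabla g$ is Lipschitz with constant
$\frac32+\frac92=6$. Moreover, $g(0)=2$ and the set $\{g<3\}$ is bounded. If
$g(u)\le2$, then $\nabla g(u)=\nabla\tilde f(u)$.

\emph{Step 2: hidden zeros.} Let $A:=\sqrt{42/L}$. For $t>0$, put
\[
\rho:=\frac{t^{\delta-1/2}}{2\beta A\sqrt c}.
\]
We take $t$ small, in terms of the constants of $\mathcal P$ only. In particular,
$\rho\ge4$. Tile $\R^c$ by cubes of side $\rho$. In each of the finitely many cubes
that meet $\{g<3\}$, choose a point $p$ independently and uniformly from the
concentric cube of side $\rho-2$. We call the closed unit balls around these points
\emph{holes}. They have disjoint interiors, and any fixed $u$ lies in a hole with
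probability at most
\begin{equation}\label{eq:hit}
2^c(\rho-2)^{-c}\le(4/\rho)^c=C_2t^\kappa,\qquad C_2:=(8\beta A\sqrt c)^c .
\end{equation}

Put $b(u):=1-(1-\|u-p\|^2)^2$ in the hole with centre $p$, and $b(u):=1$ outside the
holes. Then $0\le b\le1$, $\|\nabla b\|\le2$, and $\nabla b$ is $8$-Lipschitz. Thus
$\nabla(gb)$ is bounded by $9$ and is $42$-Lipschitz. For
$x=(x',x'')\in\R^c\times\R^{m-c}$, set $u:=x'/(A\sqrt t)$ and
\[
h(x):=\bigl(t\,g(u)b(u),\ \sigma x'',\ 0\bigr),\qquad
h^0(x):=\bigl(t\,g(u),\ \sigma x'',\ 0\bigr),
\]
where the last block has $c-1$ entries.

We check that $h\in\mathcal P$ for small $t$. The choice of $A$ gives (A3). Also,
$\|h(0)\|\le2t\le1$ and $\|\nabla h\|\le\max\{9\sqrt t/A,\sigma\}\le1+\sigma$. The zeros
of $h$ are the points $(A\sqrt t\,p,0)$, and the block $\sigma x''$ gives the
condition on the singular values.

Let $x\in\mathcal L(0)$. Then $\|h(x)\|\le2t$ and $\|x''\|\le\|h(x)\|/\sigma$. If $u$
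lies in the hole with centre $p$, then $b(u)\ge\|u-p\|^2$, and so
\[
\|x'-A\sqrt t\,p\|\le A\|h(x)\|^{1/2}.
\]
If $u$ lies in no hole, then $g(u)\le2$ and $\|h(x)\|\ge t$. A cube containing $u$
therefore contains a centre $p$, and
\[
\|x'-A\sqrt t\,p\|\le A\sqrt{tc}\,\rho=\frac{t^\delta}{2\beta}
\le\frac{\|h(x)\|^\delta}{2\beta}.
\]
Since $\delta<1/2$ and $\|h(x)\|\le2t$, both $A\|h(x)\|^{1/2}$ and $\|h(x)\|/\sigma$ are
at most $\|h(x)\|^\delta/(2\beta)$ for small $t$. This proves \eqref{eq:eb} on
$\mathcal L(0)$. As $\Omega$ is finite, (A2) follows as well.

\emph{Step 3: coupling.} Suppose that an algorithm solves one of the two tasks on
$\mathcal P$ with $N$ evaluations, and that
\begin{equation}\label{eq:few}
(N+1)C_2t^\kappa\le1/6 .
\end{equation}
Run it on $h^0$, aborting if it asks for more than $N$ evaluations. This run is
independent of the holes. By \eqref{eq:hit} and \eqref{eq:few}, its queries and its
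output avoid the holes with probability at least $5/6$. In that event, the run on $h$
with the same random choices is identical.

Hence, with probability at least $1/2$, the run on $h^0$ returns a point that is a
correct answer for $h$, and at which $h$ and $h^0$ have the same value and Jacobian.

\emph{Step 4: conclusion.} For Assertion (i), take $f=0$, $\zeta=1$ and
$t=2\varepsilon$. Then $\|h^0\|\ge t>\varepsilon$ everywhere, so the outcome of Step 3
is impossible. Thus \eqref{eq:few} fails, which means that
$N+1>(2\varepsilon)^{-\kappa}/(6C_2)$.

For Assertion (ii), suppose that $N=\mathcal O(\varepsilon^{-\gamma'})$, where we may
assume $0<\gamma'<\gamma$. Given any $f$ as in Step 1 and a small $\zeta$, take
\[
t:=\zeta^{2/\kappa},\qquad
\varepsilon:=\frac{t^{3/2}\zeta}{2A}=\frac{\zeta^{2/\gamma}}{2A}.
\]
Then $N=\mathcal O(\zeta^{-2\gamma'/\gamma})$ and $t^\kappa=\zeta^2$, so \eqref{eq:few}
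holds for small $\zeta$. By Step 3, with probability at least $1/2$, the output of the
run on $h^0$ satisfies $g(u)\le2$ and
\[
\varepsilon\ge\|\nabla h^0(x)h^0(x)\|\ge\frac{t^{3/2}}A\,g(u)\|\nabla g(u)\|
\ge\frac{t^{3/2}}A\|\nabla\tilde f(u)\| .
\]
This gives $\|\nabla\tilde f(u)\|\le\zeta/2$, and hence $\|\nabla f(u)\|\le\zeta$.

Once $f(0)$ is known, each evaluation of $h^0$ takes one query to $f$, and one more
query checks the output. Repeating the run until it succeeds, we find a
$\zeta$-stationary point of $f$ with $\mathcal O(\zeta^{-2\gamma'/\gamma})$ expected
queries. For $c\ge6$, this contradicts Theorem~\ref{thm:cited}. If the algorithm is
deterministic, its run on $h^0$ is not random, so it succeeds the first time. This
contradicts Theorem~\ref{thm:cited} for $c\ge4$.
\end{proof}

The two logarithmic regimes follow from an argument with nested intervals. A
deterministic $\log\log$ lower bound for regular systems is due to Shi and Wang; see
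the account in \cite{YG}.

\begin{thm}\label{thm:lowerlog}
Let $\delta\ge1/2$, and let $\beta$ be sufficiently small in terms of $L$ and $\sigma$.
Then solving either task on $\mathcal P$ requires $\Omega(Z(\varepsilon))$ evaluations
as $\varepsilon\downarrow0$.
\end{thm}

\begin{proof}
Put $\nu:=1$ if $\delta=1/2$, and $\nu:=2$ otherwise. Fix a smooth function
$\varphi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside
${]-1,1[}$. Fix $\eta\in{]0,\frac14]}$ with $\eta\max|\varphi'|\le\frac12$. For
independent uniform signs $\xi_0,\xi_1,\dots$, define $p_0:=1$, $r_0:=\frac12$ and
\[
a_j:=\eta r_j^\nu,\qquad p_{j+1}:=p_j+\xi_ja_j,\qquad r_{j+1}:=a_j/2,\qquad
I_j:=[p_j-r_j,p_j+r_j].
\]
The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$.
Let $p:=\lim p_j$ and
\[
w(u):=u-p_0-\sum_{j\ge0}\xi_ja_j\,\varphi\bigl((u-p_j)/r_j\bigr).
\]
The function $w$ is continuous, $w(p)=0$ and $w(0)=-1$. On $I_j\setminus I_{j+1}$ it
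equals $u-p_j-\xi_ja_j\varphi((u-p_j)/r_j)$. Hence $|w'-1|\le\frac12$ away from $p$, and
$\frac12|u-p|\le|w(u)|\le\frac32|u-p|$.

On $I_j\setminus I_{j+1}$ we also have $|w|\le3r_j$, $w'=1+\mathcal O(r_j^{\nu-1})$ and
$w''=\mathcal O(r_j^{\nu-2})$. It follows that $w^2$ has a Lipschitz derivative if
$\nu=1$, and that $w$ has one if $\nu=2$. The Lipschitz constants do not depend on the
signs.

For $x=(u,x'')\in\R\times\R^{m-1}$, put $h(x):=(\alpha w(u)^{3-\nu},\sigma x'')$, where
$\alpha\in{]0,\frac13]}$ is small enough for (A3). On $\mathcal L(0)$ we have $|w|\le1$,
$\|h\|\le1$, $\|\nabla h\|\le1+\sigma$ and
$\dist(x,\Omega)\le(2/\alpha+1/\sigma)\|h(x)\|^\delta$. At least $m-1$ singular values
equal $\sigma$. Thus $h\in\mathcal P$ for small $\beta$.

For small $\varepsilon$, a correct answer to either task satisfies
$|u-p|=\mathcal O(\varepsilon^{1/3})$. Since $p$ lies in the middle half of every $I_j$,
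this forces $u\in I_J$ for a deterministic index $J=\Omega(Z(\varepsilon))$.

Regard the output as one more query. Strengthen the oracle so that a query with
$u\in I_j\setminus I_{j+1}$ reveals $\xi_0,\dots,\xi_j$. These signs determine the
answer, and the signs not yet revealed remain independent and uniform. A query with
$u\notin I_0$ reveals nothing, and the event $u=p$ has probability zero.

If $\xi_0,\dots,\xi_{i-1}$ are known, a query reveals more than $l$ new signs only when
$u\in I_{i+l}$. This has conditional probability at most $2^{-l}$. Each query therefore
reveals at most two new signs in expectation. A correct run reveals at least $J+1$
signs, so $2(N+1)\ge\frac23(J+1)$.
\end{proof}

\section{Conclusion and further research}\label{sec:concl}

Under the assumptions of \cite{AFV}, we have replaced the bound
$\mathcal O(\varepsilon^{-2})$ by $\mathcal O(\varepsilon^{-2\kappa/(\kappa+3)})$ for
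$\delta<1/2$, and by logarithmic and doubly logarithmic bounds for $\delta=1/2$ and
$\delta>1/2$. The same assumptions suffice to compute approximate zeros. The rates are
governed by the order of subregularity and the corank of the Jacobian, and they are
optimal in the sense of Section~\ref{sec:lower}.

Three limitations remain. First, we have not determined the optimal stationarity
exponent for $\delta<1/2$ when $c\le5$, or when $c\le3$ for deterministic algorithms.
Second, the class $\mathcal P$ places no common bound on the diameter of the level
sets. Theorem~\ref{thm:lower}\,(ii) therefore does not exclude a smaller exponent with
constants that depend on this diameter. Third, the constants can be large. Our bound
for $N_0$ grows at least exponentially with $m$, our bound for $C$ does so with $c$, and
the interleaving factor depends on the location of $x^*$. We report no numerical
experiments, and it remains to be seen whether a search in the almost singular
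directions helps on large models such as biochemical reaction networks.

\end{document}
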